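# Robust Submodular Observation Selection Beyond the Greedy Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Observation Selection; Submodular Functions; Robust Optimization; Submodular Covering; Randomized Rounding

## Abstract

A sensor placement or an experimental design often has to work in every one of many scenarios. Suppose that scenario $i$ is scored by an integer-valued monotonic submodular function $F_i$. The SATURATE algorithm of Krause et al. (2008) matches the best worst-case score attainable with $k$ observations by using $(1+\ln d)k$ observations, where $d=\max_s\sum_iF_i(s)$. To our knowledge, later work has lowered this factor only by an additive constant. We give a randomized polynomial-time algorithm which matches the optimal score with the factor

$$\ln d-\frac1{25}\ln\ln\frac{\ln d}{\ln 2D}+O(1),\qquad D=\max_{s,i}F_i(s).$$

The saving is unbounded whenever $D=d^{o(1)}$, and is of order $\ln\ln\ln d$ for bounded $D$. The objectives are given by value oracles, and the optimal score may be arbitrarily large. With no assumption on $D$, we obtain a saving which is only a constant, but which still exceeds the best one previously known.

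## 1 Introduction

Observations usually have to be chosen before we know what they will be needed for. Sensors are installed before a contamination occurs, and experiments are planned while the model parameters are still unknown. A natural response is to write down one objective per scenario and to maximize the smallest of them. In many applications each objective is *submodular*: the more we have observed already, the less a further observation adds.

Krause, McMahan, Guestrin and Gupta (2008) showed that this problem admits no approximation if the budget of $k$ observations is strict, unless P = NP. They also showed that the optimal score can be reached with a budget that is larger by a logarithmic factor. Their algorithm adds up truncated copies of the objectives and covers the sum greedily. Its guarantee is the same whether the sum consists of one large objective or of many small ones.

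We show that a sum of many small objectives can be covered more cheaply than the greedy bound suggests. Our contributions are the following:

- We present RANDSAT, which attains the optimal worst-case score. Its size factor is smaller than that of SATURATE by a term that tends to infinity when $D=d^{o(1)}$ (Theorem 9).
- We prove a structural result on which this rests. Whatever the objectives are, nearly everything that a long random sample leaves uncovered can be described by hitting constraints (Lemmas 4 and 6).
- We show that our relaxation cannot give an unbounded saving without some condition on $D$ (Proposition 10). We then improve the additive constant by a different method that needs no such condition (Theorem 11).

Section 2 states the problem, and Section 3 recalls what greedy methods achieve. Section 4 develops the algorithm, and Section 5 discusses how much room is left. Examples follow in Section 6, the extension to arbitrary $D$ in Section 7, related work in Section 8 and conclusions in Section 9. The proofs are collected in Appendix A.

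## 2 Robust Submodular Observation Selection

### 2.1 Submodular Objectives

Let $V$ be a set of $n$ possible observations. We write $A+s$ for $A\cup\{s\}$, $F(s)$ for $F(\{s\})$, $x(A)$ for $\sum_{s\in A}x_s$, and $u_+$ for $\max\{u,0\}$.

**Definition 1** *A function $F:2^V\to\mathbb R$ is* submodular *if $F(A+s)-F(A)\ge F(B+s)-F(B)$ whenever $A\subseteq B$ and $s\notin B$. It is* monotonic *if $F(A)\le F(B)$ whenever $A\subseteq B$, and* normalized *if $F(\emptyset)=0$.*

Throughout, $F_1,\dots,F_m$ are normalized, monotonic, submodular and integer-valued, and they are not all zero. We access them only by evaluating them.

### 2.2 The RSOS Problem

Given an integer $k\ge1$, the *robust submodular observation selection* (RSOS) problem asks for

$$\mathrm{OPT}=\max_{|A|\le k}\ \min_iF_i(A).$$

We call $A$ an *$\alpha$-solution* if $\min_iF_i(A)\ge \mathrm{OPT}$ and $|A|\le\alpha k$. Our bounds involve the quantities

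$$d=\max_s\sum_iF_i(s),\qquad D=\max_{s,i}F_i(s),\qquad \Lambda=\frac{\ln d}{\ln 2D}.$$

Thus $\Lambda$ is large when $d$ owes its size to the number of scenarios in which an observation is useful. The result we improve is the following.

**Theorem 2 (Krause et al. 2008, Theorem 5)** SATURATE *finds an $\alpha$-solution with $\alpha=1+\ln d$ in polynomial time.*

## 3 Limits of Greedy Saturation

SATURATE searches for the largest attainable level $c$. At each level it greedily drives the total *residual* to zero, where

$$R_i(A)=(c-F_i(A))_+,\qquad R(A)=\sum_iR_i(A).$$

The analysis of Wolsey (1982) in fact gives the factor $H_d=\sum_{j\le d}1/j$. The greedy algorithm can be this bad even for hitting set objectives, which have $D=1$ (Johnson, 1974). Adding local search gives $H_d-1/6$ (Fujito, 2002). All of these factors exceed $\ln d$.

## 4 The Randomized Saturation Algorithm

We keep the search over $c$ and change the covering step. Most observations are now sampled from a fractional solution. We stop sampling early and let the greedy algorithm finish.

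In this section and its proofs, $\Lambda$ is at least a sufficiently large absolute constant $\Lambda_0$. The notation $u\lesssim v$ means $u\le Cv$ for an absolute constant $C$. We set

$$\mu=(\ln\Lambda)^{1/25},\qquad \sigma=\lfloor\Lambda^{1/9}\rfloor,\qquad w=\sigma^3,$$

$$T=\ln(d/\mu),\qquad t_0=T-w,\qquad t_1=T-\sigma.$$

Since $\ln d=\Lambda\ln 2D$ and $w^3\le\Lambda$, we have

$$t_0-w\ \ge\ \tfrac12\ln d\ \ge\ \ln D.\tag{4.1}$$

Also $d\le mD\le m\sqrt d$, so $d\le m^2$.

### 4.1 A Fractional Solution

Fix an integer level $1\le c\le\min_iF_i(V)$. The *gain* $X_{s,i}(A)=R_i(A)-R_i(A+s)$ lies in $\{0,\dots,D\}$ and is nonincreasing in $A$. If $R(A^*)=0$, then by submodularity the indicator vector $x$ of $A^*$ satisfies the inequalities of Wolsey (1982) for each objective separately:

$$\sum_sx_sX_{s,i}(A)\ \ge\ R_i(A)\qquad\text{for all }i\text{ and all }A\subseteq V.\tag{4.2}$$

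We will need these inequalities only on certain random sets. Given $x\ge0$, let each element $s$ arrive according to an independent Poisson process of rate $x_s$. Let $B_t$ be the set of elements which have arrived by time $t$. (We assume that exponential random variables can be sampled exactly.) A *trial* for $x$ consists of three steps.

1. Draw $n_0=\lceil e^{t_0-w}/D\rceil$ independent copies of $B_{t_0}$. Let $P_i$ be the set of all $s$ for which $X_{s,i}$ is positive on at least one copy.
2. Draw a fresh process $(B_t)$. Obtain $(B^i_t)$ from it by deleting the arrivals of elements of $P_i$ during $[0,w]$.
3. Declare *failure* if, for some $i$ and some $t\le\ln d$, the inequality (4.2) for objective $i$ is violated at $B_t$ or at $B^i_t$.

We call $x\ge 0$ *admissible* if $x(V)\le k+1/d$ and a trial fails with probability at most $1/d$.

**Lemma 3** *There is an algorithm, with running time polynomial in $n$, $m$ and $\log(1/\delta)$, which finds an admissible $x$ with probability at least $1-\delta$ whenever $c\le\mathrm{OPT}$.*

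Algorithm 1 turns such a vector into a set.

> **ROUND** $(x,c)$
>
> 1. $A\leftarrow B_T$.
> 2. While $R(A)>0$, add to $A$ an element $s$ which maximizes $R(A)-R(A+s)$.
> 3. Return $A$.

Algorithm 1: Sampling followed by greedy completion.

The expected residual after sampling is $O(\mu k)$. The usual analysis would allow about $k\ln\mu$ greedy steps, which is exactly what we saved by stopping early. We will show that $O(k)$ steps suffice.

### 4.2 The Structure of the Residual Problem

We first split the gains into Boolean pieces. A *unit* is a triple $a=(s,i,j)$ with $1\le j\le D$, and its weight is $x_a=x_s$. The unit is *alive* at $A$ if $X_{s,i}(A)\ge j$. Let $p_a(t)$ be the probability that $a$ is alive at $B_t$, and put

$$M(t)=\sum_ax_ap_a(t)=\mathbb E\sum_{s,i}x_sX_{s,i}(B_t).$$

The inequalities (4.2) make this sum decay exponentially, but they do not bound an individual term. The next lemma shows that most of the weight nevertheless lies on units which are individually unlikely to survive. We call $a$ *rare* if $p_a(t_0)\le De^{w-t_0}$.

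**Lemma 4** *Let $x$ be admissible. For $1\le t\le\ln d$, we have $\mathbb ER(B_t)\lesssim dke^{-t}$ and $M(t)\lesssim dke^{-t}$. Moreover,*

$$\sum_{a\text{ not rare}}x_ap_a(T)\lesssim \mu k/w .$$

The sets at which a unit is alive form a family that is closed under taking subsets. For rare units, these families turn out to be nearly extremal, on average, for the edge-isoperimetric inequality. We use the following stability form of that inequality.

**Lemma 5** *Let $\mathcal D\subseteq2^V$ be nonempty and closed under taking subsets. Put $\kappa(A)=x(\{s:A+s\notin\mathcal D\})$ and $\ell(t)=-\ln\Pr[B_t\in\mathcal D]$. Then, for all $t>0$,*

$$\mathbb E\Big[\Big(\frac{\ell(t)}t-\kappa(B_t)\Big)_+\ \Big|\ B_t\in\mathcal D\Big]\ \le\ 2\Big(\ell'(t)-\frac{\ell(t)}t\Big).$$

For a unit $a$ which is alive at $A$, let $N_a(A)$ be the set of all $s'$ such that $a$ is not alive at $A+s'$. We call such a unit *exposed* at $A$ if $x(N_a(A))\ge1-1/\sigma$, and *sheltered* at $A$ otherwise. An exposed unit behaves like a hitting constraint which $x$ almost satisfies: any one element of $N_a(A)$ removes it for good.

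**Lemma 6** *If $x$ is admissible, then*

$$\sum_ax_a\Pr[a\text{ is sheltered at }B_{t_1}\text{ and alive at }B_T]\ \lesssim\ \mu k/\sigma .$$

It remains to deal with hitting constraints. Those which survive a long sample tend to have elements in common, so they are cheap to cover fractionally.

**Lemma 7** *Let $x\ge0$ be arbitrary. Let $\mathcal E$ be a finite set of* targets*, where each target $a$ comes with a set $N(a)\subseteq V$ such that $x(N(a))\ge1$. Define*

$$U_t=\{a\in\mathcal E:N(a)\cap B_t=\emptyset\},\qquad \varphi(U)=\min\{y(V):y\ge0,\ y(N(a))\ge1\ \text{for all }a\in U\}.$$

*Then, for all $h$ larger than an absolute constant,*

$$\mathbb E\,\varphi(U_h)\ \lesssim\ \frac{x(V)+e^{-h}|\mathcal E|}{(\ln h)^{1/10}}.$$

### 4.3 The Guarantee

The preceding lemmas bound the cost of the greedy completion.

**Lemma 8** *There is an absolute constant $C_1$ such that, for admissible $x$,* ROUND *returns a set $A$ with $\min_iF_i(A)\ge c$ and $\mathbb E|A|\le(T+C_1)k$.*

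Algorithm 2 places ROUND inside the search over levels. It uses $\alpha=T+C_1+1$ and a small failure parameter $\delta'$.

> **RANDSAT** $(F_1,\dots,F_m,k)$
>
> 1. $c_{\min}\leftarrow0$; $c_{\max}\leftarrow1+\min_iF_i(V)$; $A_{best}\leftarrow\emptyset$.
> 2. While $c_{\max}-c_{\min}>1$:
>    - Set $c\leftarrow\lfloor(c_{\min}+c_{\max})/2\rfloor$, and run the algorithm of Lemma 3 with parameter $\delta'$.
>    - If it returns a vector $x$, run ROUND$(x,c)$ independently $\lceil\alpha\ln(1/\delta')\rceil$ times.
>    - If this produces a set $A$ with $|A|\le\alpha k$, set $c_{\min}\leftarrow c$ and $A_{best}\leftarrow A$. Otherwise set $c_{\max}\leftarrow c$.
> 3. Return $A_{best}$.

Algorithm 2: The Randomized Saturation algorithm. If $\Lambda<\Lambda_0$, it calls SATURATE instead.

**Theorem 9** *There is an absolute constant $C_0$ with the following property. For every instance with $\Lambda\ge3$ and every $\delta\in(0,1)$,* RANDSAT *finds, with probability at least $1-\delta$, a set $A$ such that*

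$$\min_iF_i(A)\ \ge\ \max_{|A'|\le k}\min_iF_i(A')\qquad\text{and}\qquad|A|\le\Big(\ln d-\frac1{25}\ln\ln\Lambda+C_0\Big)k .$$

*Its running time and its number of function evaluations are polynomial in $n$, $m$, $\log d$ and $\log(1/\delta)$.*

The improvement is asymptotic. We have not optimized the constants, and we do not claim a gain at practical values of $d$.

## 5 Hardness of Further Improvement

Unless P = NP, set cover with sets of size at most $d$ cannot be approximated within $\ln d-O(\ln\ln d)$ (Trevisan, 2001). These are RSOS instances with $D=1$. For bounded $D$, the best possible saving over $\ln d$ therefore lies between $\Omega(\ln\ln\ln d)$ and $O(\ln\ln d)$, unless NP $\subseteq$ BPP.

Lemma 8 applies to every $x\ge 0$ with $x(V)\le k$ that satisfies (4.2), so it also bounds the integrality gap of this relaxation. A bound of that kind needs some condition on $D$.

**Proposition 10** *For all $D$ and $m$, there are instances with $d=mD$ on which the integrality gap of (4.2) is arbitrarily close to $H_D$. In particular, the gap can be $\ln d-O(1)$ when $d/D$ is bounded.*

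## 6 Examples of Problems with Small Individual Gains

### 6.1 Identifiability under Parameter Uncertainty

Suppose that each experiment returns at most $D$ measurements of a nonlinear model. For a parameter value $\theta$ in a finite grid, let $F_\theta(A)$ be the rank of the Jacobian of the measurements in $A$ at $\theta$. This is the number of parameter directions which the design identifies to first order. The functions $F_\theta$ are integer-valued, monotonic and submodular. Refining the grid can increase $d$ without limit, while each gain stays at most $D$. Theorem 9 then gives the factor $\ln d-\Omega(\ln\ln\ln d)$, however many parameters there are.

### 6.2 Coverage and Connectivity under Failures

Suppose that each scenario specifies a set of critical locations and a set of failed sensors. Let $F_i(A)$ count the critical locations seen by working sensors in $A$. Here $D$ is the largest number of critical locations that one sensor sees in one scenario.

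We can also select communication links, and let $F_i(A)$ be the size of a spanning forest of the links in $A$ that survive scenario $i$. In this case $D=1$, as it is for any family of matroid rank functions.

## 7 Extension to Arbitrary Gains

When $\Lambda$ is bounded, Theorem 9 gives nothing new. A constant saving is still possible. We follow the packing phases developed for set cover (Athanassopoulos et al., 2009; Fürer and Yu, 2011), and replace set packing by the matroid parity algorithm of Lee et al. (2013).

**Theorem 11** *For every fixed integer $J$ and every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds an $\alpha$-solution of every instance, where*

$$\alpha=H_d-\sum_{\substack{2\le j\le\min\{d,J\}\\ j\text{ even}}}\frac1{j(j+1)}+\varepsilon .$$

For $d,J\ge4$ the sum is at least $13/60$, which exceeds the saving of $1/6$ obtained by Fujito (2002). As $d$ and $J$ grow, the sum tends to $1-\ln2>0.306$.

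## 8 Related Work

### 8.1 Robust Submodular Optimization

Most work following Krause et al. (2008) gives up part of the optimal score. Chekuri et al. (2010) obtain a fraction $1-1/e-\varepsilon$ of it within the budget when $m$ is constant. Udwani (2018) and Spaeh and Miyauchi (2025) do so when $m$ is sufficiently small compared with $k$. Anari et al. (2019) obtain a fraction $1-\varepsilon$ with $O(\log(m/\varepsilon))$ independent sets of a matroid. Chekuri et al. (2022) and Bajpai et al. (2025) approximately cover several submodular constraints by rounding a fractional solution and repairing it greedily, an outline which ROUND shares. In contrast, we reach the optimal score exactly.

### 8.2 Covering Problems

The closest earlier guarantees in our setting are those of Wolsey (1982) and Fujito (2002). For set cover with sets of size at most $d$, Fürer and Yu (2011) obtain $H_d-0.6402+\Theta(1/d)$. Gupta et al. (2023) obtain $H_d-\Omega(\log^2d/d)$ with non-uniform costs, and they ask how far the gap to the hardness bound can be closed. These algorithms work with an explicit set system. For a general submodular objective, the hitting constraints which express $F_i(A)\ge c$ can be exponentially many, and the number containing one element is not bounded in terms of $d$. Lemmas 4 and 6 overcome this obstacle.

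### 8.3 Techniques

The truncation and the search over levels are due to Krause et al. (2008). Enforcing only those inequalities which the rounding needs goes back to Carr et al. (2000). Calinescu et al. (2007) analyze submodular functions by means of Poisson arrivals. The inequality $\ell'\ge\ell/t$ is a Poisson form of the biased edge-isoperimetric inequality (Kahn and Kalai, 2007), and Ellis et al. (2019) prove a stability version which concerns closeness to a subcube. The proof of Lemma 7 borrows the deletion coupling used in Poisson approximation (Barbour et al., 1992) and the stability of quadratically regularized optimization (Bousquet and Elisseeff, 2002).

## 9 Conclusions

We showed that the optimal worst-case score can be reached with $(\ln d-\omega(1))k$ observations, for arbitrary integer-valued monotonic submodular objectives with $D=d^{o(1)}$. The reason is that a long random sample reduces such objectives to hitting constraints, and the constraints which survive are cheap to cover together.

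For larger $D$ we proved only a constant saving. We do not know whether $d/D\to\infty$ is enough for an unbounded one. Nor do we know whether an unbounded saving is possible for a single objective, where Proposition 10 rules out our relaxation.

## References

N. Anari, N. Haghtalab, J. Naor, S. Pokutta, M. Singh, and A. Torrico. Structured robust submodular maximization: Offline and online algorithms. In *AISTATS*, 2019.

S. Athanassopoulos, I. Caragiannis, and C. Kaklamanis. Analysis of approximation algorithms for k-set cover using factor-revealing linear programs. *Theory of Computing Systems*, 45(3):555–576, 2009.

T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.

A. D. Barbour, L. Holst, and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

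G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *Journal of Combinatorial Optimization*, 2022.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

D. Ellis, N. Keller, and N. Lifshitz. On a biased edge isoperimetric inequality for the discrete cube. *Journal of Combinatorial Theory, Series A*, 2019.

T. Fujito. Approximating polymatroid packing and covering. *IEICE Transactions on Fundamentals*, 2002.

M. Fürer and H. Yu. Packing-based approximation algorithm for the k-set cover problem. In *ISAAC*, 2011.

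A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. In *SOSA*, 2023.

D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.

J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 2007.

A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. Technical Report CMU-ML-08-100, Carnegie Mellon University, 2008.

J. Lee, M. Sviridenko, and J. Vondrák. Matroid matching: The power of local search. *SIAM Journal on Computing*, 42(1):357–379, 2013.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *STOC*, 2001.

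R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018.

L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.

## A Proofs

We use repeatedly that, for every set function $f$,

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(B_t)=\sum_sx_s\,\mathbb E[f(B_t+s)-f(B_t)].\tag{A.1}$$

**Proof [Lemma 3]** Run the ellipsoid method, starting from the ball of radius $2n$ around the origin. At a query point $x$, first check $x\ge0$ and $x(V)\le k+1/d$. Then perform $\lceil d\ln(Q/\delta)\rceil$ trials, where $Q$ is specified below. If a violated inequality is found, use it as a cut. Otherwise stop and return $x$. A trial takes polynomial time, because $n_0\le d\le m^2$ and each process passes through at most $n+1$ sets.

Suppose that $c\le\mathrm{OPT}$, and let $A^*$ be an optimal set. Every cut retains the cube $\mathbf 1_{A^*}+[0,1/(nd)]^V$. By the usual volume argument, the method stops within $Q=\mathrm{poly}(n,\log d)$ queries. We abort if it does not. An inadmissible query point is returned with probability at most $\delta/Q$, and a union bound finishes the proof. ∎

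**Proof [Lemma 4]** Every trial checks (4.2) at $B_0=\emptyset$, and some trial succeeds. Hence $mc=R(\emptyset)\le d\,x(V)\le2dk$.

Let $f(t)=\mathbb ER(B_t)$. The inequalities (4.2) hold at $B_t$ except with probability $1/d$, and $R\le mc$ always. So (A.1) gives $f'=-M\le-f+mc/d$ for $t\le\ln d$. Therefore

$$f(t)\le mc\,(e^{-t}+1/d)\le4dke^{-t}.$$

Since $M$ is nonincreasing, $M(t)\le\int_{t-1}^tM\le f(t-1)\lesssim dke^{-t}$.

Now consider the sets $P_i$ of a trial. By (4.1), $n_0\le2e^{t_0-w}/D$, and so

$$\mathbb E\sum_ix(P_i)\le n_0M(t_0)\lesssim dke^{-w}/D .$$

Let $g(t)=\mathbb E\sum_iR_i(B^i_t)$. Suppressing the arrivals in $P_i$ lowers the rate at which $R_i$ decreases by at most $D\,x(P_i)$. By admissibility,

$$g'(t)\le-g(t)+\frac{mc}d+\mathbf 1[t<w]\,D\;\mathbb E\sum_ix(P_i)$$

for $t\ne w$. Integrating gives

$$g(T)\le mc\,e^{-T}+\frac{mc}d+e^{w-T}D\;\mathbb E\sum_ix(P_i)\lesssim dke^{-T}=\mu k .$$

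For each $i$, start from $B^i_T$ and restore the deleted arrivals in order of time. Given $P_i$ and $B^i_T$, they form a Poisson process of duration $w$ on $P_i$. The current set always lies inside $B_T$, so its gains are at least those at $B_T$. The expected decrease of $R_i$ is thus at least $w\,\mathbb E\sum_{s\in P_i}x_sX_{s,i}(B_T)$. Since $R_i\ge0$ and $P_i$ is independent of $B_T$,

$$g(T)\ \ge\ w\sum_{a=(s,i,j)}x_a\Pr[s\in P_i]\;p_a(T).$$

If $a=(s,i,j)$ is not rare, then $\Pr[s\in P_i]\ge1-e^{-n_0p_a(t_0)}\ge1-1/e$. The last claim follows. ∎

**Proof [Lemma 5]** Fix $t$ and put $y_s=tx_s$. We may assume that $y_s\le1$ for all $s$. Indeed, we can split an element into copies which share its rate, and regard it as present when one of its copies is. This changes neither $\ell$ nor $\kappa$.

Write $B=B_t$. Let $\nu$ be the law of $B$ conditioned on $B\in\mathcal D$. By (A.1), $\ell'(t)=\mathbb E_\nu\kappa(B)$.

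Reveal the elements in a fixed order. When $s$ is reached, define, given the history so far,

$$\gamma_s=\frac{\Pr[B\in\mathcal D\mid\text{history},\,s\in B]}{\Pr[B\in\mathcal D\mid\text{history},\,s\notin B]}\in[0,1],\qquad\beta_s=\gamma_s+(1-\gamma_s)e^{-y_s}\in[\gamma_s,1].$$

Under $\nu$ and given the history, $s$ is absent with probability $\pi_s=e^{-y_s}/\beta_s$. Given in addition that $s$ is absent, the event $B+s\in\mathcal D$ has probability $\gamma_s$.

Revealing $s$ multiplies the conditional probability of $B\in\mathcal D$ by $1/\beta_s$ if $s$ is absent, and by $\gamma_s/\beta_s$ if it is present. Moreover, $\beta_s\ge e^{-y_s(1-\gamma_s)}$ by convexity. For every $B\in\mathcal D$ we therefore have

$$\ell(t)=\sum_{s\notin B}\ln\frac1{\beta_s}-\sum_{s\in B}\ln\frac{\beta_s}{\gamma_s}\ \le\ Z_0-Z_2,$$

where

$$Z_0=\sum_{s\notin B}y_s(1-\gamma_s),\qquad Z_2=\sum_{s\in B}\ln\frac{\beta_s}{\gamma_s}\ge0.$$

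We have $\mathbb E_\nu Z_0=t\,\mathbb E_\nu\kappa(B)$. Hence $\mathbb E_\nu Z_2\le t\ell'(t)-\ell(t)$.

Let $Z_1$ be the part of $Z_0$ coming from elements with $B+s\in\mathcal D$. Then $Z_0\le t\kappa(B)+Z_1$, and so $(\ell(t)-t\kappa(B))_+\le Z_1$. It remains to show that $\mathbb E_\nu Z_1\le2\,\mathbb E_\nu Z_2$.

Given the history, $s$ contributes $\pi_sy_s\gamma_s(1-\gamma_s)$ in expectation to $Z_1$, and $(1-\pi_s)\ln(\beta_s/\gamma_s)$ to $Z_2$. Both contributions vanish if $\gamma_s=0$. Otherwise,

$$1-\pi_s=\frac{(1-e^{-y_s})\gamma_s}{\beta_s}\ge\frac{y_s\gamma_s}2,\qquad\ln\frac{\beta_s}{\gamma_s}\ge1-\frac{\gamma_s}{\beta_s}=\pi_s(1-\gamma_s).$$

Multiplying these two bounds completes the proof. ∎

**Proof [Lemma 6]** By Lemma 4, the units which are not rare contribute $O(\mu k/w)$. So consider a rare unit $a$, and let $q_a(t)$ be the probability that it is sheltered at $B_t$. We may assume that $a$ is sheltered at some set.

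By (4.1), $t_0\ge\frac12\Lambda\ln2D$. Hence $(w+\ln D)/t_0\le5w/\Lambda\le5/w^2$. With $\theta=1-5/w^2$, this gives

$$q_a(t_0)\le p_a(t_0)\le e^{-\theta t_0}.$$

The family of sets at which $a$ is alive is closed under taking subsets. So is the family at which $a$ is sheltered, because $N_a(A)$ grows with $A$ as long as $a$ is alive. Lemma 5 implies $\ell'\ge\ell/t$, so $\ell/t$ is nondecreasing. For both families we conclude that $\ell'(t)\ge\ell(t)/t\ge\theta$ for $t\ge t_0$. In particular, $e^{\theta t}q_a(t)$ is nonincreasing for $t\ge t_0$.

Now apply Lemma 5 to the first family at a time $t\ge t_0$. If $a$ is sheltered at $B_t$, then $\ell(t)/t-\kappa(B_t)\ge\theta-1+1/\sigma\ge1/(2\sigma)$. Thus

$$\frac{q_a(t)}{2\sigma}\le2p_a(t)\big(\ell'(t)-\theta\big)=-2e^{-\theta t}\frac{\mathrm d}{\mathrm dt}\big(e^{\theta t}p_a(t)\big).$$

Multiply by $e^{\theta t}$, integrate from $t_0$, and use the monotonicity of $e^{\theta t}q_a(t)$. We obtain

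$$(t-t_0)\,e^{\theta t}q_a(t)\le4\sigma e^{\theta t_0}p_a(t_0).$$

For $t_1\le t\le T$ we have $w/2\le t-t_0\le w$, and $(1-\theta)w\le1$. Summing over the rare units and using Lemma 4 gives

$$\sum_{a\text{ rare}}x_aq_a(t)\lesssim\frac\sigma w\,e^{-(t-t_0)}M(t_0)\lesssim\frac\sigma w\,dke^{-t}.\tag{A.2}$$

Suppose that $a$ is sheltered at $B_{t_1}$ and alive at $B_T$. Let $u$ be the last of the times $t_1,t_1+1,\dots,T$ at which it is sheltered. If $u<T$, then $a$ is exposed at $B_{u+1}$. Given the process up to time $u+1$, it then survives until $T$ with probability at most

$$e^{-(1-1/\sigma)(T-u-1)}\le e^{2}e^{-(T-u)}.$$

So each value of $u$, including $u=T$, occurs with probability at most $e^2e^{-(T-u)}q_a(u)$. By (A.2), the rare units contribute $O\big((\sigma+1)(\sigma/w)\,dke^{-T}\big)=O(\mu k/\sigma)$. ∎

**Proof [Lemma 7]** We may assume that $x(N(a))=1$ for every target. To see this, represent $s$ by the interval $[0,x_s]$ and cut it at the points $x_s/x(N(a))$. Make each piece an element whose rate is its length. Let the new $N(a)$ consist of the pieces of elements $s\in N(a)$ which lie in $[0,x_s/x(N(a))]$. Under the natural coupling, this can only increase $U_h$ and $\varphi(U_h)$.

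Put

$$\Gamma=x(V)+e^{-h}|\mathcal E|,\qquad r=\lfloor(\ln h)^{1/5}\rfloor,\qquad K=\sqrt r,\qquad L=r^{2r}.$$

Let $E_s=\{a:s\in N(a)\}$ and $\omega(a,b)=x(N(a)\cap N(b))$. We will prove that $\mathbb E\varphi(U_h)\lesssim\Gamma/\sqrt r$.

*Step 1: a time at which few pairs overlap.* The process $Y_s(t)=e^{t-h}|E_s\cap U_t|$ is a nonnegative martingale with no upward jumps, and $\sum_sx_sY_s(0)=e^{-h}|\mathcal E|\le\Gamma$. Call $s$ *calm* at time $t$ if $Y_s<K$ throughout $[0,t]$. By the maximal inequality,

$$\sum_sx_s\Pr[s\text{ is not calm at }t]\le\Gamma/K.\tag{A.3}$$

For $a,b\in E_s$, define

$$v_{sab}(t)=e^{2(t-h)}\Pr[s\text{ is calm at }t\text{ and }a,b\in U_t].$$

An arrival of $s'$ lowers $Y_s$ by $e^{t-h}|E_s\cap E_{s'}\cap U_t|$. So the predictable quadratic variation of $Y_s$ grows at rate $e^{2(t-h)}\sum_{a,b\in E_s\cap U_t}\omega(a,b)$. If $Y_s(0)<K$, the martingale stopped on reaching $K$ stays in $[0,K]$, so its second moment is at most $KY_s(0)$. If $Y_s(0)\ge K$, then $v_{sab}=0$. Therefore

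$$\sum_sx_s\sum_{a,b\in E_s}\omega(a,b)\int_0^hv_{sab}(u)\,\mathrm du\le K\Gamma.\tag{A.4}$$

Let $J=\lfloor\ln h/\ln(L+1)\rfloor$, so that $1/J\lesssim(\ln r)/r^4$. The intervals $[h-(L+1)\tau,\,h-\tau]$ with $\tau=(L+1)^j$ and $0\le j<J$ lie in $[0,h]$ and have disjoint interiors. Fix a $\tau$ whose interval contributes at most $K\Gamma/J$ to (A.4). Put $t=h-\tau$ and $p=e^{-\tau}$.

Call an ordered pair $(a,b)$ *near* if $\omega(a,b)\ge1/(L\tau)$, and *far* otherwise. Every pair $(a,a)$ is near. The set $N(a)\cup N(b)$ has total rate $2-\omega(a,b)$, and calmness at $t$ implies calmness at all earlier times. Hence $v_{sab}(t-u)\ge e^{-u\omega(a,b)}v_{sab}(t)$. For a near pair, this gives

$$\omega(a,b)\int_0^{L\tau}v_{sab}(t-u)\,\mathrm du\ \ge\ (1-1/e)\,v_{sab}(t).$$

Let $\xi_s$ be $p^2$ times the number of near pairs in $E_s\cap U_t$ if $s$ is calm at $t$, and zero otherwise. We have shown that

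$$\sum_sx_s\,\mathbb E\xi_s\le2K\Gamma/J.\tag{A.5}$$

*Step 2: a stable dual solution.* In Steps 2 and 3 we condition on the process up to time $t$. Let $B$ be the set of elements arriving during $(t,h]$. For any $S\subseteq V$, let $U(S)=\{a\in U_t:N(a)\cap S=\emptyset\}$, so that $U_h=U(B)$. Let $z(S)$ be the unique maximizer of

$$\Phi(z)=\sum_a\big(z_a-z_a^2/2\big)$$

over the vectors $z\ge0$ which are supported on $U(S)$ and satisfy $\sum_{a\in E_s}z_a\le1$ for all $s$. Feasible vectors have entries at most 1, so $\frac12\sum_az_a\le\Phi(z)\le\sum_az_a$. By linear programming duality,

$$\varphi(U_h)\le2\sum_az_a(B)=2\sum_sx_s\sum_{a\in E_s}z_a(B).\tag{A.6}$$

For a set $W\subseteq U_t$, write $B^W=B\setminus\bigcup_{a\in W}N(a)$, and abbreviate $B^{\{a\}}$ to $B^a$. The set $B^W$ has the law of $B$ conditioned on $W\subseteq U(B)$. That event has probability at least $p^{|W|}$, with equality if $|W|=1$. So, for every family $\mathcal F$ of sets,

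$$\Pr[B^W\in\mathcal F]\le p^{-|W|}\Pr[B\in\mathcal F].\tag{A.7}$$

Fix $b\in U_t$. The vector $z(B)$ is feasible for the problem defining $z(B^b)$. By strong concavity,

$$\tfrac12\|z(B^b)-z(B)\|_2^2\le\Phi(z(B^b))-\Phi(z(B)).$$

Conversely, the restriction of $z(B^b)$ to $U(B)$ is feasible for the problem defining $z(B)$. Each discarded target lies in $E_s$ for some $s\in B\cap N(b)$, so the discarded entries sum to at most $|B\cap N(b)|$. The right-hand side above is therefore at most $|B\cap N(b)|$, and

$$\mathbb E\|z(B^b)-z(B)\|_2^2\le2\tau.$$

Define

$$I_s=p\sum_{\substack{a,b\in E_s\cap U_t\\(a,b)\text{ far}}}\mathbb E\big(z_a(B^b)-z_a(B)\big)^2 .$$

In $\sum_sx_sI_s$, each far pair is counted with total weight $\omega(a,b)<1/(L\tau)$. Hence

$$\sum_sx_sI_s\le2p|U_t|/L.\tag{A.8}$$

*Step 3: a calm element carries little dual weight.* Fix an element $s$ which is calm at $t$, so that $p|E_s\cap U_t|<K$. Call $a\in E_s\cap U_t$ *heavy* if $z_a(B^a)\ge2/r$. Let $\rho(B)$ be $p/K$ times the number of heavy targets. Then

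$$\mathbb E\sum_{a\in E_s}z_a(B)=p\sum_{a\in E_s\cap U_t}\mathbb Ez_a(B^a)\le\frac{2K}r+K\,\mathbb E\rho(B).\tag{A.9}$$

Draw $a_1,\dots,a_r$ independently of each other and of $B$. Each draw equals any given target of $E_s\cap U_t$ with probability $p/K$, and is void with the remaining probability. Let $\mathcal H$ be the event that all draws are heavy targets and are pairwise far. Then

$$\Pr[\mathcal H\mid B]\ge\rho(B)^r-\binom r2\frac{\xi_s}{K^2}\,\rho(B)^{r-2}.$$

The right-hand side is at least $\rho(B)^r/2$ if $\rho(B)\ge r\sqrt{\xi_s}/K$. By Jensen's inequality,

$$\mathbb E\rho(B)\le r\sqrt{\xi_s}/K+(2\Pr[\mathcal H])^{1/r}.\tag{A.10}$$

We now bound $\Pr[\mathcal H]$. For a nonempty index set $S\subseteq\{1,\dots,r\}$, let $W(S)=\{a_l:l\in S\}$. Call $S$ *strong* if

$$z_{a_l}\big(B^{W(S)}\big)\ge\frac2r-\frac{|S|-1}{r^2}\qquad\text{for all }l\in S.$$

All of these thresholds exceed $1/r$. On $\mathcal H$, every singleton is strong. The full index set is not, because the $r$ targets are distinct and their entries sum to at most 1. So there is a minimal nonempty set $S$ which is not strong, and $j=|S|\ge2$.

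Let $l\in S$ be an index at which the inequality fails, and let $l'$ be the smallest other index in $S$. Put $a=a_l$, $b=a_{l'}$, $W=W(S\setminus\{l'\})$ and $B'=B^W$. The pair $(a,b)$ is far. Since $S\setminus\{l'\}$ is strong,

$$z_{a'}(B')>\frac1r\ \text{ for all }a'\in W,\qquad z_a(B')-z_a\big(B'\setminus N(b)\big)>\frac1{r^2}.\tag{A.11}$$

Fix $S$ and $l$, and sum over the possible values of the $j$ draws indexed by $S$. Each tuple has probability $(p/K)^j\le p^j$. By (A.7), we may replace $B'$ by $B$ in (A.11) at the cost of a factor $p^{-(j-1)}$. For a given $B$, at most $r$ targets in $E_s$ have entries above $1/r$. The $j-2$ draws other than $a$ and $b$ can therefore be chosen in at most $r^{j-2}$ ways. By Markov's inequality, the pair $(S,l)$ accounts for probability at most

$$p\,r^{j-2}\sum_{\substack{a,b\in E_s\cap U_t\\(a,b)\text{ far}}}\Pr\big[z_a(B)-z_a(B^b)>r^{-2}\big]\le r^{j+2}I_s .$$

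There are at most $r2^r$ such pairs, so $\Pr[\mathcal H]\le2^rr^{r+3}I_s$. With (A.9) and (A.10), this yields

$$\mathbb E\sum_{a\in E_s}z_a(B)\lesssim\frac Kr+r\sqrt{\xi_s}+Kr\,I_s^{1/r}.\tag{A.12}$$

*Step 4: summing up.* We now remove the conditioning. Since $\mathbb E\,p|U_t|=e^{-h}|\mathcal E|$, (A.8) gives $\sum_sx_s\mathbb EI_s\le2\Gamma/L$. In (A.6), use (A.12) for calm elements and the bound $\sum_{a\in E_s}z_a\le1$ for the others. By (A.3), (A.5), Hölder's inequality and $x(V)\le\Gamma$,

$$\mathbb E\varphi(U_h)\lesssim\Gamma\left(\frac1K+\frac Kr+r\sqrt{\frac KJ}+Kr\Big(\frac2L\Big)^{1/r}\right).$$

The third term in the parentheses is $O(r^{-3/4}\sqrt{\ln r})$, and the other three are $O(r^{-1/2})$. ∎

**Proof [Lemma 8]** Since $R(V)=0$, submodularity and integrality show that every greedy step lowers $R$ by at least 1. So ROUND ends with $\min_iF_i(A)\ge c$. Also $\mathbb E|B_T|\le T\,x(V)\le Tk+1$. It remains to show that the expected number of greedy steps is $O(k)$.

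We claim that there is a random set $G$, used only in the analysis, with

$$\mathbb E|G|\lesssim k/\mu,\qquad\mathbb ER(B_T\cup G)\lesssim k.\tag{A.13}$$

This is enough. At most $R(B_T)/\mu$ greedy steps have gain at least $\mu$, and $\mathbb ER(B_T)\lesssim\mu k$ by Lemma 4. Let $A$ be the first greedy set at which all gains are below $\mu$. The number of remaining steps is at most

$$R(A)\le R(A\cup G)+\mu|G|\le R(B_T\cup G)+\mu|G|,$$

and this has expectation $O(k)$.

To construct $G$, put $\lambda=\ln\mu$, so that $T+\lambda=\ln d$. Let $C$ be the set of elements arriving during $(T,\ln d]$. It is independent of the process up to time $T$, and $\Pr[s\in C]\le\lambda x_s$. Call $(s,i,j)$ a *$C$-unit* if $s\in C$. For every set $G$, monotonicity and submodularity give

$$R(B_T\cup G)\le R(B_T\cup C)+\sum_{s\in C}\sum_iX_{s,i}(B_T\cup G).\tag{A.14}$$

The first term has expectation $O(k)$ by Lemma 4. The second term is the number of $C$-units alive at $B_T\cup G$.

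Let the targets $\mathcal E$ be the $C$-units which are exposed at $B_{t_1}$, with $N(a)=N_a(B_{t_1})$. By Lemma 4,

$$\mathbb E|\mathcal E|\le\lambda M(t_1)\lesssim\lambda\mu ke^\sigma.$$

Let $U$ be the set of targets $a$ such that no element of $N(a)$ arrives during $(t_1,T]$. Condition on $B_{t_1}$ and $C$. The set of elements arriving during $(t_1,T]$ has the same law as for the rates $x'=x/(1-1/\sigma)$ over a period of length $h=\sigma-1$. Moreover, $x'(N(a))\ge1$ for every target. Apply Lemma 7 to $x'$, remove the conditioning, and note that $(\ln h)^{1/10}$ is of order $\mu^{5/2}$. We obtain

$$\mathbb E|U|\le e^{-h}\,\mathbb E|\mathcal E|\lesssim\lambda\mu k,\qquad\mathbb E\varphi(U)\lesssim\lambda\mu^{-3/2}k .$$

Let $y$ attain $\varphi(U)$. Put each element $s$ into $G$ independently with probability $1-e^{-2\lambda y_s}$. Then $\mathbb E|G|\lesssim\lambda^2\mu^{-3/2}k\lesssim k/\mu$.

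A $C$-unit $a$ which is alive at $B_T\cup G$ is of one of two kinds.

- It is a target. Then $a\in U$ and $G$ misses $N(a)$. The expected number of such units is at most $e^{-2\lambda}\,\mathbb E|U|\lesssim k$.
- It is sheltered at $B_{t_1}$ and alive at $B_T$. By Lemma 6 and the independence of $C$, the expected number of such units is $O(\lambda\mu k/\sigma)=O(k)$.

Together with (A.14), this proves (A.13). ∎

**Proof [Theorem 9]** For $3\le\Lambda<\Lambda_0$, the claim follows from Theorem 2 if $C_0$ is large enough. So let $\Lambda\ge\Lambda_0$. Then

$$\alpha=T+C_1+1=\ln d-\tfrac1{25}\ln\ln\Lambda+C_1+1.$$

Throughout the algorithm, $|A_{best}|\le\alpha k$ and $\min_iF_i(A_{best})\ge c_{\min}$.

Consider an iteration with $c\le\mathrm{OPT}$. By Lemma 3, it finds an admissible $x$ with probability at least $1-\delta'$. By Lemma 8 and Markov's inequality, each call of ROUND then returns at most $\alpha k$ elements with probability at least $1/\alpha$. So the iteration lowers $c_{\max}$ with probability at most $2\delta'$.

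There are at most $\lceil\log_2(nD+1)\rceil$ iterations. Take $\delta'$ to be $\delta$ divided by twice this number. With probability at least $1-\delta$, we then have $c_{\max}>\mathrm{OPT}$ throughout, and at the end $c_{\min}=c_{\max}-1\ge\mathrm{OPT}$. The time bound follows from Lemma 3 and the fact that ROUND makes at most $n$ greedy steps. ∎

**Proof [Proposition 10]** Let $k$ be a multiple of $D!$, and let $n>kH_D$. Let all $m$ objectives equal the same function of $|A|$. Its successive increments take the value $j$ exactly $k/j$ times, for $j=D,D-1,\dots,1$ in this order, and are zero afterwards. The increments are nonincreasing, so the function is submodular. Reaching the level $c=Dk$ requires $kH_D$ elements.

Put $x_s=k/(n-kH_D)$ for all $s$. If the next increment at $A$ is $j\ge1$, then $R_i(A)\le jk\le j\,x(V\setminus A)$. So $x$ satisfies (4.2), and $x(V)\to k$ as $n\to\infty$. ∎

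**Proof [Theorem 11]** We may assume $\varepsilon<1/2$. We use the following result of Lee et al. (2013). Let $j\ge2$ be fixed, let a matroid be given by an independence oracle, and let its ground set be partitioned into groups of size $j$. Then one can find in polynomial time a collection of groups with independent union whose size is at least $2(1-\varepsilon)/j$ times the largest possible.

By the search over levels, it suffices to treat a level $c\le\mathrm{OPT}$. Start from $A=\emptyset$ and run phases $j=d,d-1,\dots,1$, skipping those in which nothing can be added. At the start of phase $j$, let $f(S)=R(A)-R(A\cup S)$. We maintain the invariant that $f(s)\le j$ for all $s$. Call $S$ a *packing* if $f(S)=j|S|$. The phase adds a maximal packing to $A$, which establishes the invariant for $j-1$.

For even $j\le J$, we choose the packing as follows. The sets $I\subseteq V\times\{1,\dots,j\}$ with

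$$|I\cap(S\times\{1,\dots,j\})|\le f(S)\qquad\text{for all }S\subseteq V$$

are the independent sets of a matroid, and independence can be tested by submodular minimization (Schrijver, 2003, Chapters 44 and 45). Subsets of packings are packings. Hence $S$ is a packing exactly when $S\times\{1,\dots,j\}$ is independent. We apply the result of Lee et al. and extend its output to a maximal packing.

Let $r_j$ be the residual at the start of phase $j$, with $r_0=0$. Add the elements of an optimal set to the current $A$ one at a time. Their gains are integers, are at most $j$, and sum to $r_j$. So $u_j=j-r_j/k$ is nonnegative, and at least $r_j-(j-1)k=k(1-u_j)$ of the gains equal $j$. The elements with gain $j$ form a packing. For even $j\le\min\{d,J\}$ we therefore have

$$k(1-u_j+u_{j-1})=r_j-r_{j-1}\ge2(1-\varepsilon)\,k\,(1-u_j),$$

which implies $u_{j-1}+u_j\ge1-2\varepsilon$. The number of selected elements is

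$$\sum_{j=1}^d\frac{r_j-r_{j-1}}j=k\Big(H_d-\frac{u_d}d-\sum_{j=1}^{d-1}\frac{u_j}{j(j+1)}\Big)\le k\Big(H_d-(1-2\varepsilon)\sum_{\substack{2\le j\le\min\{d,J\}\\ j\text{ even}}}\frac1{j(j+1)}\Big).$$

The last sum is less than $1/2$, and the theorem follows. ∎
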